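# Convergence and Statistical Analysis of Lloyd's Method for Scalar Sources of Finite Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

Let Lloyd's Method I be applied, with mean-square distortion, to a scalar source known only to have finite variance. Do the output levels converge? If the method is run to termination on training data, does its result estimate their limit? We show that the levels converge for every such source and every starting codebook, when a level with an empty cell is left in place. The second answer is no in general, but an arbitrarily small change repairs it. Put each threshold a fraction θ of the way between adjacent levels. For every source and start, and for all but countably many θ in an interval around 1/2, the design from stationary ergodic data is strongly consistent. For almost every such θ the iteration converges geometrically and, with independent data, the levels that the source uses are asymptotically normal. No density, uniqueness or Hessian condition is assumed.

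## I. Introduction

The quantizer of a pulse code modulation system must be matched to the amplitude distribution of the signal. That distribution is seldom known, so the designer records some samples and runs Lloyd's Method I [7] on them. The result is a random quantizer. Abaya [1] proposed to study it as a statistical estimator, and asked about its consistency, variance and asymptotic distribution.

The classical answers concern the quantizer that is globally optimal for the samples. Its limit points are optimal for the source [1, 2], and it converges if the optimum is unique [9]. It is asymptotically normal if, in addition, the source has a suitable density and the distortion has a nonsingular Hessian [5, 10]. These hypotheses are hard to check for a real signal. Moreover, Lloyd's method need not find the global optimum.

Less is known about the quantizer that the method actually computes. Sabin and Gray [12] proved convergence and consistency in the sense of approach to the *set* of fixed points. Convergence to a single quantizer has required assumptions on the source:

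- Kieffer [6] obtained a geometric rate under a log-concavity hypothesis.
- Wu [17] treated continuous positive densities on a bounded interval, for a broad class of error measures (see also [3]). This is the earlier result closest to ours.
- Portales, Cazelles and Pauwels [11] treated all dimensions, for compactly supported densities under an analyticity-type assumption.

This paper analyzes the scalar method, for mean-square distortion, assuming only a finite variance. We first prove that the levels always converge. Atoms, gaps, singular parts and unbounded support are all allowed.

Convergence does not imply consistency, and we give a piecewise constant density for which the design from training data has no limit. We therefore allow the thresholds to lie slightly off the midpoints, by an amount set by one parameter θ. For each source and start, almost every θ near 1/2 gives geometric convergence, strong consistency and, for independent data, asymptotic normality of the levels in use. The regularity that earlier theorems assume is here a conclusion. Under a mild condition on the support or the start, letting θ decrease slowly to 1/2 also gives, from independent data, a strongly consistent estimate of an exact Lloyd–Max quantizer.

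Three ideas are borrowed. The order-preserving property of Lloyd's map is known (see [15]). Counting sign changes is Smillie's method for tridiagonal systems [13], and Wu's finite-state argument is in a similar spirit. Extracting an estimate from the almost everywhere differentiability of a monotone function is Struwe's monotonicity trick [14].

Section II describes the method and Section III states the questions. Section IV develops the deterministic results, and Section V applies them to training data.

## II. Lloyd's Method

Throughout, $F$ is a distribution on the real line with finite second moment, and the same letter denotes its measure. A *codebook* is a vector of output levels $y_1<\dots<y_N$, with $N\ge2$ unless stated otherwise. Its distortion is

$$D(y,F)=\int\min_i(s-y_i)^2\,dF(s),$$

and $D_N(F)$ is the infimum over $N$-level codebooks. Inequalities between vectors hold coordinatewise, and $|\cdot|$ is the maximum norm.

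Fix an *offset* $\theta\in(0,1)$. One iteration consists of two steps.

Step 1. Form the thresholds and cells

$$x_i=(1-\theta)y_i+\theta y_{i+1},\qquad C_i=(x_{i-1},x_i],\tag{2.1}$$

where $x_0=-\infty$ and $x_N=\infty$.

Step 2. If $m_i=F(C_i)>0$, replace $y_i$ by the centroid $m_i^{-1}\int_{C_i}s\,dF$. If $m_i=0$, call the cell *null* and keep $y_i$.

The result is denoted by $T(y)$ or $T^\theta(y)$. It is again a codebook, because $T_i(y)\in C_i$. A *run* is a sequence $y(t+1)=T(y(t))$. The choice $\theta=1/2$ is Lloyd's Method I, whose fixed points satisfy the Lloyd–Max midpoint and centroid conditions.

Every offset gives a descent method. Put

$$w_i=\Big(\frac{\theta}{1-\theta}\Big)^{2i},\qquad E(y)=\sum_iw_i\int_{C_i}(s-y_i)^2\,dF .$$

For $s\in[y_i,y_{i+1}]$, we have $w_i(s-y_i)^2\le w_{i+1}(s-y_{i+1})^2$ exactly when $s\le x_i$.

Let $y^+=T(y)$ have thresholds $x^+$, and let $H_i$ be the left-open, right-closed interval between $x_i$ and $x_i^+$. Both thresholds lie in $[y_i^+,y_{i+1}^+)$. Thus the points of $H_i$ pass between cells $i$ and $i+1$, and no other points change cells. Updating first the levels and then the thresholds gives

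$$E(y)-E(y^+)=\sum_iw_im_i(y_i^+-y_i)^2+\sum_{i<N}\int_{H_i}\big|w_i(s-y_i^+)^2-w_{i+1}(s-y_{i+1}^+)^2\big|\,dF.\tag{2.2}$$

Factoring the difference of squares shows that the last integrand is at least a positive constant times $|s-x_i^+|\,(y_{i+1}^+-y_i^+)$. These facts hold equally for any finite measure with finite second moment.

Comparison with the midpoint cells gives $E(y)\le(\max_i w_i)D(y,F)$. Hence, along a run,

$$D(y(t),F)\le\sum_i\int_{C_i(t)}(s-y_i(t))^2\,dF\le\Lambda(\theta)\,D(y(0),F),\tag{2.3}$$

where $\Lambda(\theta)=\max_iw_i/\min_iw_i$. This factor tends to 1 as $\theta\to1/2$.

## III. Statement of the Problem

Fix $F$ and a starting codebook $y(0)$. We ask three questions.

(Q1) Does the run converge?

(Q2) If estimates $F_n$ approach $F$, do their runs stay close to the run for $F$, however long they continue?

(Q3) If $F_n$ is an empirical distribution, what is the asymptotic distribution of the final design?

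The difficulty in (Q2) is that small errors are repeated at every iteration, and may eventually carry the run to a different fixed point.

## IV. Development

We begin with two order properties.

**Definition.** The *word* of a real vector is its sequence of signs, after zeros are deleted and consecutive equal signs are merged. For example, the word of $(2,0,1,-3)$ is $+-$.

**Proposition 1.** The following hold for any finite measure with finite second moment.

(i) Suppose the thresholds of $(y,\theta)$ and $(y',\theta')$ satisfy $x_{i-1}\le x'_{i-1}$ and $x_i\le x_i'$. Then $T_i^\theta(y)\le T_i^{\theta'}(y')$, unless both cells are null. In particular, $T^\theta(y)$ is nondecreasing in $y$ and in $\theta$.

(ii) For a fixed offset, the word of $T(y)-T(y')$ is a subsequence of the word of $y-y'$.

Proof. The sets $C_i\setminus C_i'$, $C_i\cap C_i'$ and $C_i'\setminus C_i$ lie in this order from left to right. This proves (i) when both cells have positive mass. If only $C_i$ has positive mass, its centroid is at most $x'_{i-1}<y_i'$. The remaining case is symmetric.

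For (ii), put $d=y-y'$ and $e=x-x'$. A nonzero $e_i$ has the sign of $d_i$ or of $d_{i+1}$. Hence $(d_1,e_1,d_2,\dots,e_{N-1},d_N)$ has the same word as $d$. By (i), a nonzero $T_i(y)-T_i(y')$ has the sign of one of $e_{i-1},d_i,e_i$. The position of this entry is nondecreasing in $i$, and opposite signs occupy different positions. So every alternating subsequence of signs in $T(y)-T(y')$ also occurs in $d$.

QED

Next we show that no level escapes to infinity.

**Proposition 2.** The offsets for which the run is bounded form an interval, whose interior $\Theta$ contains $1/2$. If $F$ has a finite absolute moment of order $p\ge2$, then $\Theta\supset[1/p,\,1-1/p]$.

Proof. The offsets form an interval by Prop. 1. Put $\theta_0=1-1/p$. We bound the run from above for all offsets up to one slightly larger than $\theta_0$. The lower bound is symmetric.

There is nothing to prove if the support is bounded above. Otherwise let $X$ have distribution $F$, and put $\mu(x)=\mathbb E[X\mid X>x]$. We claim that

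$$\limsup_{x\to\infty}\,(x-\theta_0\mu(x))=\infty .$$

If not, $\mu(x)-x\ge(x-a)/(p-1)$ for some $a$ and all large $x$. The function $\pi(x)=\mathbb E(X-x)_+$ satisfies $(\log\pi)'=-1/(\mu(x)-x)$ almost everywhere. It follows that $\pi(x)\ge cx^{1-p}$ for large $x$. This contradicts

$$p(p-1)\int_0^\infty x^{p-2}\pi(x)\,dx=\mathbb EX_+^p<\infty .$$

Set $\bar y_1=\max(\mathbb EX,y_N(0))$. By the claim we can successively choose $b_i>\bar y_i$ such that, with $\bar y_{i+1}=\mu(b_i)$,

$$(1-\theta_0)\bar y_i+\theta_0\bar y_{i+1}<b_i .$$

These inequalities persist for smaller and for slightly larger offsets. If $y(t)\le\bar y$, then $x_i(t)\le b_i$ for each $i$, and therefore $y(t+1)\le\bar y$.

QED

The second moment cannot be replaced by a lower one. Take $N=2$, $\theta=1/2$ and $1-F(x)=x^{-2}$ for $x\ge1$. Then $\mu(x)=2x$, and a threshold greater than 1 grows by at least $1/2$ at each iteration.

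The first sum in (2.2) says little about cells of small mass. The second sum controls them.

**Proposition 3.** Fix $\theta$ and a finite measure $G$ with finite second moment. If $y^k$ and $T(y^k)$ are bounded and $E(y^k)-E(T(y^k))\to0$, then $T(y^k)-y^k\to0$.

Proof. Otherwise pass to a subsequence with $y^k\to p$ and $T(y^k)\to q\ne p$. By symmetry assume $q_i>p_i$. Let $\xi$ be the thresholds obtained from $p$ by (2.1).

By (2.2), $m_i\to0$, so $(\xi_{i-1},\xi_i)$ misses the support. Since level $i$ moves, its cell contains a support point at or above $T_i(y^k)$. For large $k$ this point must lie in $[\xi_i,x_i^k]$. Hence $i<N$ and $\xi_i$ belongs to the support. Also $p_i<q_i\le\xi_i$, which implies $\xi_i<p_{i+1}$.

A small neighborhood $U$ of $\xi_i$ eventually lies in $C_i\cup C_{i+1}$. Therefore $G(U\cap C_{i+1})\to G(U)>0$, and (2.2) gives $q_{i+1}=p_{i+1}$. The new threshold $x_i^+$ thus tends to a limit greater than $\xi_i$.

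If $U$ is small enough, then $U\cap C_{i+1}\subset H_i$ for large $k$, and the integrand in (2.2) is bounded away from zero there. This contradicts the hypothesis.

QED

In particular, the steps of a bounded run tend to zero.

**Proposition 4.** Along a bounded run, the spacings $y_{i+1}(t)-y_i(t)$ are bounded away from zero.

Proof. Otherwise some subsequence converges to a vector $p$ with a maximal group $p_i=\dots=p_j=a$, where $i<j$. There are three cases.

*The point $a$ is a non-isolated point of the support.* By symmetry, assume that every interval $(a,a+\eta)$ has positive mass. Along the subsequence, $x_{j-1}(t)\to a$ and $x_j(t)$ tends to a larger limit. Hence

$$y_j(t+1)-x_{j-1}(t)\ge\int_{C_j(t)}(s-x_{j-1}(t))\,dF$$

is bounded away from zero. This is impossible because the steps tend to zero.

*The point $a$ is at distance $3\eta>0$ from the support.* Choose $t_0$ after which all steps are smaller than $\eta$. Suppose that levels $i$ and $i+1$ are within $\eta$ of $a$ at a time $t+1>t_0$. Then $x_i(t)$ is within $2\eta$ of $a$. A centroid of either adjacent cell would be at least $3\eta$ from $a$, so both cells are null and neither level moved. Working backward, their spacing equals its positive value at time $t_0$, a contradiction.

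*The point $a$ is an isolated atom.* Let the rest of the support be at distance at least $\eta>0$. Let $r(t)$ index the cell containing $a$, and put

$$\Phi(t)=\min_{l\ne r(t)}\sqrt{w_l}\,|y_l(t)-a|>0,\qquad \eta_0=\eta\min_l\sqrt{w_l}.$$

A cell $l\ne r(t)$ lies on one side of $a$. Its level therefore stays fixed or moves to distance at least $\eta$ from $a$. If $a$ changes cells, the new weighted distance of level $r(t)$ is at least that of level $r(t+1)$, by the property of the weights in Section II. Thus $\Phi(t+1)\ge\min(\Phi(t),\eta_0)$ for every $t$, and two levels cannot approach $a$ together.

QED

A run might still drift slowly along a continuum of fixed points. The next proposition excludes this.

**Proposition 5.** Fix $\theta$, $N\ge1$, a finite measure $G$ with finite second moment, and a compact set of codebooks. For each $k$, let $\gamma_k$ be a finite stretch of some run for $G$, lying in that set. If the decrease of $E$ along $\gamma_k$ tends to zero, then so does the diameter of $\gamma_k$.

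Proof. By Prop. 3, the largest step in $\gamma_k$ tends to zero. This settles $N=1$, where a run is constant after one step. We proceed by induction on $N$.

If the assertion fails, pass to a subsequence along which $\gamma_k$ converges in the Hausdorff metric to a compact set $\Gamma$ of positive diameter. Since the steps vanish, $\Gamma$ is connected. Write $\xi(p)$ for the thresholds of $p$.

*(a) Every finite threshold of every $p\in\Gamma$ lies in the support.*

Suppose that $\xi_j(p)$ does not. In a small ball about $p$, threshold $j$ stays in one gap of the support. There the first $j$ levels and the last $N-j$ levels perform separate runs, for the restrictions of $G$ to the two sides of the gap. The function $E$ is a positive combination of the corresponding functions for these runs.

By the induction hypothesis, stretches of $\gamma_k$ inside the ball have diameters tending to zero. But if the ball is small, $\gamma_k$ travels between points near its center and its exterior by vanishing steps. This is a contradiction.

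*(b) The points of $\Gamma$ satisfy centroid equations.*

Let $q$ be the quantile function of $G$. For a codebook $y$, put $u_i=G((-\infty,x_i])$. Then

$$\int_{u_{i-1}}^{u_i}(q(v)-y_i)\,dv=m_i\,(T_i(y)-y_i).$$

Let $R$ be the closure of the range of the distribution function of $G$. Taking limits, each $p\in\Gamma$ has a vector $u$ with entries in $R$, with $u_0=0$ and $u_N=G(\mathbb R)$, such that

$$G((-\infty,\xi_i(p)))\le u_i\le G((-\infty,\xi_i(p)]),\qquad\int_{u_{i-1}}^{u_i}(q-p_i)\,dv=0.\tag{4.1}$$

If two such pairs $(p,u)$ and $(p',u')$ have $p_i=p_i'$, subtraction gives

$$\int_{u_i'}^{u_i}(q-p_i)\,dv=\int_{u_{i-1}'}^{u_{i-1}}(q-p_i)\,dv .$$

In the left integral, $q$ lies between $\xi_i(p)$ and $\xi_i(p')$, so the integrand is positive. In the right integral it is negative. Hence

$$\operatorname{sgn}(u_i-u_i')=-\operatorname{sgn}(u_{i-1}-u_{i-1}').\tag{4.2}$$

Taking $p=p'$ and starting from $u_0=u_0'$, we see that $p$ determines $u$. The map $p\mapsto u$ is bounded and has a closed graph, so it is continuous.

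*(c) If $p\ne p'$ lie in $\Gamma$, then $p_1\ne p_1'$, and all vectors near $p-p'$ have the same word.*

We first show that $u_i-u_i'$ has the sign of $\xi_i(p)-\xi_i(p')$. By (a) and connectedness, the interval between these two thresholds lies in the support. If the thresholds differ, its interior has positive mass, and (4.1) gives the assertion. If they agree but $u_i\ne u_i'$, the values strictly between $u_i$ and $u_i'$ lie inside a jump of the distribution function, and hence outside $R$. This is impossible, since the range of $u_i$ over $\Gamma$ is an interval.

Put $d=p-p'$ and $d_0=d_{N+1}=0$. By (2.1) and (4.2), for $1\le i\le N$,

$$d_i=0\quad\Longrightarrow\quad\operatorname{sgn}d_{i+1}=-\operatorname{sgn}d_{i-1}.$$

Two consecutive zeros would force $d=0$. So $d_1$ and $d_N$ are nonzero, and each zero between them has neighbors of opposite signs. A small perturbation of such a vector does not change its word.

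*(d) The stretches cannot traverse $\Gamma$.*

By (c), the first coordinate maps $\Gamma$ homeomorphically onto an interval. Along a subsequence, the $\gamma_k$ travel from near one fixed end of this arc to near the other. Choose distinct interior points $p^0,\dots,p^{N+1}$ in the order of travel. Since the steps vanish, $\gamma_k$ passes arbitrarily near these points, in order, when $k$ is large.

Fix $1\le j\le N$. A stretch with large $k$ goes from near $p^{j-1}$ to near $p^{j+1}$ in some number $\ell$ of steps. A stretch with much larger index remains near $p^j$ for $\ell$ consecutive steps. Apply Prop. 1(ii) $\ell$ times to these two runs. By (c), the word of $p^{j+1}-p^j$ is a subsequence of the word of $p^{j-1}-p^j$. Their first signs differ, so it is strictly shorter.

The $N+1$ vectors $p^{j+1}-p^j$, $0\le j\le N$, therefore have words of different lengths. All these lengths lie between 1 and $N$, a contradiction.

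QED

We can now answer (Q1).

**Theorem 1.** Let $F$ have finite second moment. Every bounded run converges to a codebook with $N$ distinct levels. This includes every run with $\theta\in\Theta$, and in particular Lloyd's Method I from any start. Each limit level is the centroid of its cell whenever that cell has positive mass, provided that each atom on a limit threshold is assigned to a suitable side.

Proof. By Prop. 4 the run lies in a compact set of codebooks. Since $E(y(t))$ converges, Prop. 5 shows that the run is a Cauchy sequence.

Along a subsequence, each threshold stays either below its limit or at or above it. The indicators of the cells then converge pointwise. The last assertion follows from $\int_{C_i(t)}(s-y_i(t+1))\,dF=0$ by dominated convergence.

QED

For $\theta\in\Theta$, denote the limit levels by $L(\theta)$, their thresholds by $\xi(\theta)$, and their spacings by $\Delta_i(\theta)=L_{i+1}(\theta)-L_i(\theta)>0$. By Prop. 1, $L$ is nondecreasing. Hence

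$$\xi_i(\theta')-\xi_i(\theta)\ge(\theta'-\theta)\,\Delta_i(\theta)\qquad(\theta'>\theta).\tag{4.3}$$

The same inequality holds for the thresholds and spacings at each finite time.

We turn to (Q2). The key fact is that a small change of offset outweighs the errors in the centroids, at all iterations at once.

**Proposition 6.** Let $y'(t)$ be the run for $F$ with offset $\theta'$. Let $\hat y(t)$ be the run for a distribution $G$ with offset $\theta$, from the same start. Suppose that, for some $\varepsilon>0$:

- every spacing of every $y'(t)$ is at least $\varepsilon/|\theta'-\theta|$;
- every cell of every $y'(t)$ is either null for both distributions, or has positive mass for both, with centroids differing by at most $\varepsilon$.

If $\theta'>\theta$, then $\hat y_i(t)\le y_i'(t)+\varepsilon$ for all $i$ and $t$. If $\theta'<\theta$, then $\hat y_i(t)\ge y_i'(t)-\varepsilon$ for all $i$ and $t$.

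Proof. Take $\theta'>\theta$, and assume the bound at time $t$. Then

$$\hat x_i(t)\le x_i'(t)-(\theta'-\theta)\big(y'_{i+1}(t)-y_i'(t)\big)+\varepsilon\le x_i'(t).$$

Apply Prop. 1(i), under $G$, to the two cells with index $i$. If they are not both null, it gives the bound at time $t+1$. If they are both null, neither level moves. The other case is symmetric.

QED

Let $B$ consist of the atoms of $F$ and the finite endpoints of the components of the complement of its support. This set is countable.

**Definition.** An offset $\theta\in\Theta$ is *stable* if $L$ is continuous at $\theta$, and no threshold of the run or of its limit lies in $B$. It is *regular* if, in addition, $L$ has a finite derivative at $\theta$ and $F$ has a finite derivative at each $\xi_i(\theta)$.

**Proposition 7.** All but countably many $\theta\in\Theta$ are stable, and Lebesgue almost every $\theta\in\Theta$ is regular.

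Proof. Each threshold, at a finite time or in the limit, is strictly increasing in $\theta$. It therefore lies in $B$ for only countably many offsets. The monotone function $L$ has countably many discontinuities and is differentiable almost everywhere.

The points where $F$ has no finite derivative form a Lebesgue null set. On $\{\theta:\Delta_i(\theta)\ge1/k\}$, the function $\xi_i$ has a Lipschitz inverse, by (4.3). The preimage of that null set is therefore null there. Take the union over $i$ and $k$.

QED

**Theorem 2.** Let $\theta$ be stable. Suppose that $F_n\to F$ weakly, that $s^2$ is uniformly integrable with respect to $\{F_n\}$, and that each $F_n$ is supported in the support of $F$. Let $y^n(t)$ be the run for $F_n$ with the same offset and start. Then

$$\sup_{t\ge0}|y^n(t)-y(t)|\to0 .$$

For large $n$ the run for $F_n$ has a limit $L^n$. Moreover, $L^n\to L(\theta)$ and $D(L^n,F_n)\to D(L(\theta),F)$.

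Proof. At a stable offset, the closure of a null cell misses the support. This applies to the cells of the limit too. Thus each cell either has a positive limiting mass or is eventually null. The nonzero masses along the run are consequently bounded away from zero, and the null cells are null for every $F_n$.

If $a_n\to a$ and $a$ is not an atom of $F$, then

$$F_n(a_n)\to F(a),\qquad\int_{(-\infty,a_n]}s\,dF_n\to\int_{(-\infty,a]}s\,dF .$$

By induction, $y^n(t)\to y(t)$ for each fixed $t$. Furthermore, the thresholds of a stable run, with their limits, form a compact set containing no atom. So the $F_n$-centroids of its non-null cells converge uniformly to their $F$-centroids.

Given $\eta>0$, choose stable offsets $\theta''<\theta<\theta'$ whose limits are within $\eta$ of $L(\theta)$. Choose $t_0$ after which all three runs are within $\eta$ of their limits. By Prop. 4 and the preceding paragraph, Prop. 6 applies for large $n$ to both $\theta'$ and $\theta''$, with some $\varepsilon\le\eta$. It gives $|y^n(t)-y(t)|\le4\eta$ for all $t\ge t_0$. This proves the uniform convergence.

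The runs for large $n$ are bounded, so they converge by Theorem 1. Convergence of the distortions follows from uniform integrability, as in [1, Prop. 1].

QED

Now let $\theta$ be regular, and put $f_i=F'(\xi_i)$. Call level $i$ *used* if its limit cell has mass $m_i>0$. Define an $N\times(N-1)$ matrix $A$ by

$$A_{i,i-1}=\frac{f_{i-1}(L_i-\xi_{i-1})}{m_i},\qquad A_{i,i}=\frac{f_i(\xi_i-L_i)}{m_i}$$

for used $i$, omitting indices out of range. All other entries are zero. Let $K$ be the matrix of the map $y\mapsto x$ in (2.1). Let $J$ be the principal submatrix of $AK$ on the used indices.

**Theorem 3.** If $\theta$ is regular, the spectral radius of $J$ is at most

$$\lambda=\max_i\Big(1-\frac{\Delta_i(\theta)}{d\xi_i/d\theta}\Big)<1,$$

and $|y(t)-L(\theta)|=O(\kappa^t)$ for every $\kappa>\lambda$.

Proof. At $\xi_i$, the function $x\mapsto\int_{(-\infty,x]}s\,dF$ has derivative $\xi_if_i$. The centroid of a used cell is therefore differentiable in the thresholds, and its derivative is the corresponding row of $A$.

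Put $v=dL/d\theta\ge0$ and $e=d\xi/d\theta=Kv+\Delta$. Every entry of $e$ is positive. Differentiate the centroid equations along stable offsets tending to $\theta$. This gives $v_i=(Ae)_i$ for used $i$. For the other indices, $v_i\ge0=(Ae)_i$. Hence

$$KAe\le e-\Delta\le\lambda e.\tag{4.4}$$

The nonnegative matrix $KA$ thus has spectral radius at most $\lambda$. The same holds for $AK$ and for its principal submatrix $J$.

The thresholds of an unused cell lie outside the support. So near $L$ the unused levels are fixed, and they do not affect the used ones. The map on the used levels fixes $L$ and has derivative $J$ there. Choose a norm with $\|J\|<\kappa$. Since the run converges to $L$, its error eventually shrinks by at least the factor $\kappa$ at each step.

QED

## V. Applications

Let $\hat F_n$ be the empirical distribution of training data $X_1,\dots,X_n$. Its run $\hat y(t)$ takes only finitely many values. By Theorem 1 it therefore terminates, at a design $\hat L_n$. The first application answers (Q3).

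**Theorem 4.** Let $F$ have finite second moment, and fix any start.

(i) Let $\theta$ be stable, and let the data be stationary and ergodic with marginal $F$. Then, with probability 1, $\hat L_n\to L(\theta)$ and $D(\hat L_n,\hat F_n)\to D(L(\theta),F)$.

(ii) Let $\theta$ be regular, and let the data be independent with distribution $F$. Then, on the used levels,

$$\sqrt n\,(\hat L_n-L(\theta))\ \Longrightarrow\ \mathcal N\big(0,\ (I-J)^{-1}V(I-J)^{-\mathsf T}\big).\tag{5.1}$$

Here $V$ is diagonal, with $V_{ii}=\operatorname{Var}(X\mid X\in C_i)/m_i$ computed on the limit cells. The same limit holds if the run is stopped after any $t_n\ge c\log n$ iterations, where $2c\log(1/\lambda)>1$.

Proof. Part (i) follows from the ergodic theorem and Theorem 2.

For (ii), restrict all vectors to the used levels. This is legitimate near $L$, since the data lie in the support of $F$. Put

$$\zeta_{n,i}=\frac1{nm_i}\sum_{k=1}^n(X_k-L_i)\,\mathbf 1\{X_k\in C_i\}.$$

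The summands have mean zero and the cells are disjoint, so $\sqrt n\,\zeta_n\Rightarrow\mathcal N(0,V)$. Near $L$, the empirical map $\hat T$ satisfies

$$\hat T_i(y)-T_i(y)=\frac1{\hat F_n(C_i(y))}\int_{C_i(y)}(s-T_i(y))\,d(\hat F_n-F).\tag{5.2}$$

The functions $\mathbf 1\{s\le x\}$ and $s\mathbf 1\{s\le x\}$ form Vapnik–Chervonenkis classes with square-integrable envelopes. They are therefore Donsker classes [16, Ch. 19]. In particular, their empirical processes are bounded in probability, and asymptotically equicontinuous at every continuity point of $F$.

Choose $\kappa\in(\lambda,1)$ with $\kappa^{c\log n}=o(n^{-1/2})$, and a norm with $\|J\|<\kappa$. Let $0<\varepsilon<\kappa-\|J\|$. By (5.2) and the differentiability of $T$ at $L$, there is a bounded neighborhood $U$ of $L$ such that, for large $n$, with probability at least $1-\varepsilon$,

$$\|\hat T(y)-L-J(y-L)-\zeta_n\|\le\varepsilon\|y-L\|+\varepsilon n^{-1/2}\qquad\text{for all }y\in U.$$

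By Theorem 2 there is a fixed $t_0$ such that, with probability tending to 1, $\hat y(t)\in U$ for all $t\ge t_0$. Put $z_n=(I-J)^{-1}\zeta_n$ and $r(t)=\|\hat y(t)-L-z_n\|$. On these two events,

$$r(t+1)\le\kappa r(t)+\varepsilon(\|z_n\|+n^{-1/2})\qquad(t\ge t_0),$$

and so

$$r(t)\le\kappa^{t-t_0}r(t_0)+\frac{\varepsilon(\|z_n\|+n^{-1/2})}{1-\kappa}.$$

Since $z_n=O_P(n^{-1/2})$ and $\varepsilon$ is arbitrary, $\sup_{t\ge c\log n}r(t)=o_P(n^{-1/2})$. This proves both assertions of (ii).

QED

By Prop. 7, an offset drawn uniformly from a subinterval of $\Theta$ is regular with probability 1. For a bounded source, or one with all moments finite, $\Theta=(0,1)$.

The second application removes both the exceptional offsets and the displacement of the thresholds. It requires uniform control of the cells. Condition (b) below is a form of the starting condition used by Pagès and Yu [8].

**Proposition 8.** Let $\Theta_0\subset(0,1)$ be a compact interval. Suppose that either

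(a) $\Theta_0\subset\Theta$, and the support of $F$ is an interval containing the starting levels; or

(b) $\Lambda(\theta)D(y(0),F)<D_{N-1}(F)$ for all $\theta\in\Theta_0$.

Then, uniformly over $t$ and $\theta\in\Theta_0$, the levels are bounded, and the spacings and cell masses are bounded away from zero.

Proof. Under (a), monotonicity in $\theta$ confines all levels to a compact interval $S$ in the support. Subintervals of $S$ of any given positive length have masses bounded away from zero.

Call a cell $\eta$-wide if it contains a subinterval of $S$ of length $\eta$. Its mass, and the distance from its centroid to each endpoint, then have positive lower bounds depending only on $\eta$. At the next time, the spacings beside its level are therefore bounded below. The cell and its neighbors are then $\eta'$-wide, where $\eta'>0$ is independent of $t$ and $\theta$.

At every time, some cell contains at least a fraction $1/N$ of the length of $S$. Hence $N$ iterations later all cells are uniformly wide. The first $N$ iterations are covered because all starting cells are wide.

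Under (b), the middle term in (2.3) is bounded by a constant smaller than $D_{N-1}(F)$. Suppose that, along some sequence of times and offsets, a level diverges, two levels merge, or a cell's mass vanishes. Pass to a subsequence on which all levels converge in $[-\infty,\infty]$. In the last case, arrange also that the cell's indicator tends to zero $F$-almost everywhere. At most $N-1$ distinct finite limit levels remain in use. By Fatou's lemma, the lower limit of that middle term is at least $D_{N-1}(F)$, a contradiction.

QED

**Theorem 5.** Let the data be independent with distribution $F$, of finite second moment. Suppose that the support of $F$ is an interval containing the starting levels, or that $D(y(0),F)<D_{N-1}(F)$. Design $\hat L_n$ with offset $1/2+\delta_n$, where

$$\delta_n\to0,\qquad\delta_n\sqrt{n/\log\log n}\to\infty .$$

Then, with probability 1, $\hat L_n$ converges to $L^+=\lim_{\theta\downarrow1/2}L(\theta)$. This codebook is a fixed point of Lloyd's Method I for $F$, and $D(L^+,F)\le D(y(0),F)$.

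Proof. Proposition 8 applies on a small interval about $1/2$. The limit $L^+$ exists by monotonicity, and its levels are distinct.

For a Donsker class with a square-integrable envelope, the largest deviation of the empirical means is $O(\sqrt{\log\log n/n})$ with probability 1 [4]. By (5.2) and Prop. 8, the same bound holds for the centroid errors, uniformly over all cells of all runs for $F$ with offsets in that interval.

For large $n$, Prop. 6 therefore applies with $\varepsilon=c\delta_n$, where $c>0$ is a small constant. It gives

$$L_i(\tfrac12+\tfrac12\delta_n)-c\delta_n\ \le\ \hat L_{n,i}\ \le\ L_i(\tfrac12+2\delta_n)+c\delta_n .$$

Both sides tend to $L_i^+$.

As $\theta$ decreases to $1/2$ through stable offsets, the limit thresholds decrease to the midpoints of $L^+$. The indicators of the right-closed cells converge pointwise, so the centroid equations pass to the limit. The distortion bound follows from (2.3).

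QED

A suitable choice of start makes the target nearly optimal, even when the optimal quantizer is not unique.

**Corollary.** Let $F$ have finite second moment and more than $N$ support points.  Take $\theta\ne1/2$ so near $1/2$ that $\Lambda(\theta)^2D_N(F)<D_{N-1}(F)$. Fix a list of all rational codebooks, and start the empirical run from the first one satisfying

$$D(y,\hat F_n)<\Lambda(\theta)\,D_N(\hat F_n).$$

For all but countably many such $\theta$, and stationary ergodic data with marginal $F$, the design converges with probability 1 to a nonrandom codebook. Its distortion is at most $\Lambda(\theta)^2D_N(F)$. For almost every such $\theta$ and independent data, (5.1) holds for all $N$ levels.

Proof. With probability 1, $D(y,\hat F_n)\to D(y,F)$ for each rational $y$, and $D_N(\hat F_n)\to D_N(F)>0$ by [1, Theorem 1]. Exclude the countably many offsets for which $D(y,F)=\Lambda(\theta)D_N(F)$ for some rational $y$. The selected start is then eventually equal to the first codebook satisfying the strict inequality for $F$.

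For this start, Prop. 8(b) applies on a neighborhood of $\theta$. Hence $\theta\in\Theta$, and at a stable offset every level is used. There are countably many starts, so their exceptional sets in Prop. 7 may be united. Now apply Theorem 4 and (2.3).

QED

Finally, we show that the unmodified method can be inconsistent for an open set of starts. Take $N=2$ and $\theta=1/2$. Let $F$ be the mixture of the uniform distributions on $[-2,0]$, $[0,1/2]$ and $[0,7/2]$, with weights $1/2$, $1/4$ and $1/4$.

The threshold evolves by a nondecreasing map $g$. Direct calculation gives $g(x)=x/2$ on $(-2,0]$, and the right derivative of $g$ at 0 is $8/7$. Thus every run whose starting threshold $a$ lies in $(-2,0)$ converges to the levels $(-1,1)$. Also, for some $\eta>0$,

$$g(x)-x\ge|x|/8\qquad(a\le x\le\eta).$$

Let $\hat g_n$ be the corresponding map for independent data. By (5.2), $\sqrt n(\hat g_n-g)$ converges weakly on $[a,\eta]$ to a continuous centered Gaussian process, with positive variance at 0. Consequently, each of the following events has probability tending to $1/2$:

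- $\hat g_n(x)>x$ throughout $[a,\eta]$, in which case the final threshold exceeds $\eta$;
- $\hat g_n(0)<0$, in which case the final threshold is negative.

So the design does not converge, even in probability, to any fixed codebook. When the starting levels lie in the support, Theorem 5 applies to this same source and restores strong consistency.

## Conclusion

For mean-square distortion, Lloyd's Method I converges for every scalar source of finite variance. Its output on training data can nevertheless be inconsistent. An offset in the thresholds orders the runs, so that sampling errors can be trapped between two nearby deterministic runs. This gives strong consistency outside a countable set of offsets in $\Theta$. Outside a null set it also gives geometric convergence and, for independent data, asymptotic normality of the used levels.

The theorems apply at $\theta=1/2$ whenever that offset is stable or regular, as required. Their limits need not be globally optimal, although the Corollary comes within a factor arbitrarily close to 1. The proofs depend on the order of the real line, and we make no claim about vector quantizers.
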